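# Minimax and posterior rates for the standard deviation function in linear regression with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many regressors a heteroskedastic normal linear model can contain before its standard deviation becomes harder to estimate. The standard deviation is an $\alpha$-smooth function of $d$ covariates, bounded away from zero and infinity. The $p<n$ coefficients need not be sparse.

Suppose first that the covariates are uniform and that all but a bounded number of the regressors are independent of them. For every such design the minimax $L_2$ rate is $(N\vee1)^{-\alpha/(2\alpha+d)}$, where $N=\sum_i(1-h_{ii})^2$ and the $h_{ii}$ are the leverages of the independent regressors. For Gaussian regressors this effective sample size is $(n-p)^2/n$, so uniformly consistent estimation is possible exactly when $(n-p)/\sqrt n\to\infty$. If $N$ grows like a power of $n$, a hierarchical Gaussian spline prior with a flat prior on the coefficients attains the rate up to a logarithm, for all $\alpha$ up to the spline order.

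We then allow all regressors to depend on the covariates. We require the design to be a matrix of norm $O(\sqrt n)$ plus independent Gaussian noise, and $(n-p)^2/n$ to grow like a power of $n$. The worst-case effective sample size is again $(n-p)^2/n$, and the same posterior keeps its fixed-$p$ rate whenever $\limsup p/n<1$.

**Keywords:** Bayesian linear regression, conditional heteroskedasticity, many regressors, minimax lower bound, leverage, adaptation, hierarchical Gaussian spline prior.

## 1 Introduction

We consider the linear model $Y_i=X_i'\beta_0+\sigma_0(Z_i)\xi_i$ with normal errors, where $X_i\in\mathbb R^p$ and $Z_i\in[0,1]^d$. The source paper, cited below as [S], treats the case $X_i=Z_i$. Using the spline prior of de Jonge and van Zanten (2012), it obtains the adaptive posterior rate $(n/\log n)^{-\alpha/(2\alpha+d)}$ for an $\alpha$-smooth $\sigma_0$. The exponent is optimal, so the room for improvement lies in the size of the linear part. Carried over to growing $p$, the proof in [S] charges the coefficients an entropy of order $p\log n$. It then keeps the rate only for $p$ up to about $n^{d/(2\alpha+d)}$, and says nothing when $p$ is proportional to $n$. Our purpose is to find the true limit.

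The effect of an unknown mean on variance estimation has been studied for smooth means (Wang et al., 2008; Shen et al., 2020) and for sparse coefficients (Kolar and Sharpnack, 2012; Jeong and Ghosal, 2021). Without such structure one must work with the residuals. If $M$ is the residual projection, the expected squared residuals are obtained by applying the entrywise square $M\circ M$ to the vector of variances (Hartley et al., 1969; Rao, 1970). This matrix, with its diagonal $(1-h_{ii})^2$, also appears in the restricted likelihood information for parametric variance models (Verbyla, 1993).

The closest results concern inference with many regressors. Cattaneo et al. (2018) invert $M\circ M$ when all leverages are below $1/2$. Kline et al. (2020) and Jochmans (2022) allow leverages bounded away from one, at the price of bounds on the regression function. Dobriban and Su (2018) show that $M\circ M$ is generically invertible when $(n-p)(n-p+1)/2\ge n$. Thus $\sqrt n$ residual degrees of freedom is known as an algebraic threshold for unbiased estimation of all $n$ variances. This does not tell us how well a smooth variance function can be estimated, or whether smoothness helps below the threshold. To our knowledge, neither a minimax rate nor a posterior rate for this problem was known when $n-p=o(n)$.

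We show that for regressors independent of $Z$ the effective sample size is exactly $\sum_i(1-h_{ii})^2$, whatever the design matrix. This can be far below the residual degrees of freedom: with $n-\sqrt n$ Gaussian regressors, no amount of smoothness permits uniformly consistent estimation. When the effective sample size grows like a power of $n$, the prior of [S] attains the corresponding rate up to a logarithm. For regressors that depend on $Z$ but contain independent Gaussian noise, we prove a lower bound on the quadratic form of $M\circ M$ that assumes nothing about the leverages. It yields the worst-case minimax rate for those designs.

Section 2 gives the notation and the model. Section 3 describes the information in the residuals. Section 4 states the main results and Section 5 concludes. Lemmas, proofs and quoted theorems are in the Appendix.

## 2 General model setup

### 2.1 Notation

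We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a function $g$ on $[0,1]^d$, let $\|g\|_2$ be its norm in $L_2(G_0)$, where $G_0$ is the law of $Z_i$. Put $\|g\|_n^2=n^{-1}\sum_ig(Z_i)^2$ and $D_g=\operatorname{diag}(g(Z_1),\dots,g(Z_n))$. The Hölder space on the cube is $C^\alpha$, and
$$\epsilon(x)=(x\vee1)^{-\alpha/(2\alpha+d)}$$
is the usual rate for $x$ observations.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed quantities in the assumptions. They never depend on $n$, $p$, the particular design or the true parameter, and the last three may vary with $n$.

### 2.2 The model and the designs

We observe $(Y_i,X_i,Z_i)$ with
$$Y_i=X_i'\beta_0+\sigma_0(Z_i)\xi_i,\qquad i=1,\dots,n.$$
The $Z_i$ are i.i.d. from $G_0$. The $\xi_i$ are i.i.d. $N(0,1)$ and independent of the design. The $n\times p$ matrix $X$ has rank $p<n$. Let
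$$m=n-p,\qquad M=I-X(X'X)^{-1}X'.$$

Fix $0<\underline\sigma<\overline\sigma$. As in [S], let $\tilde\Psi=\underline\sigma+(\overline\sigma-\underline\sigma)\Psi$, where $\Psi$ is the logistic or normal distribution function. For fixed $\alpha,R>0$ we assume that $\sigma_0$ belongs to
$$\mathcal H=\{\tilde\Psi(w):\|w\|_{C^\alpha}\le R\}.$$
We write $v=\sigma^2$, so that $|v-v_0|\asymp|\sigma-\sigma_0|$. The squares of the members of $\mathcal H$ form a bounded subset of $C^\alpha$, which contains a $C^\alpha$-ball around the constant $v_*=\tilde\Psi(0)^2$.

We consider two kinds of design. In both there is an orthogonal projection $\tilde M$, of rank $\tilde m$, with $\operatorname{rank}(M-\tilde M)\le r$ for a fixed $r$. This allows $r$ arbitrary columns in $X$, such as an intercept and the coordinates of $Z$.

**(D1)** $\tilde M$ is non-random. We then put $N=\sum_i\tilde M_{ii}^2$.

**(D2)** $\tilde M$ is the residual projection of a matrix $A+G$ with between $1$ and $n-1$ columns. The entries of $G$ are i.i.d. $N(0,1)$ and independent of $(A,Z_1,\dots,Z_n)$, and $P(\|A\|\le L\sqrt n)\to1$ for a fixed $L$.

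Random regressors independent of the $Z_i$ fall under (D1) by conditioning. The setting of [S] is (D1) with $\tilde M=I$ and $N=n$. Since $0\le\tilde M_{ii}\le1$ and $\sum_i\tilde M_{ii}=\tilde m$, we always have
$$\tilde m^2/n\le N\le\tilde m. \tag{1}$$

In (D2) the matrix $A$ may depend on the $Z_i$ in any way. An example is given by conditionally independent rows $N(0,\Omega(Z_i))$ with $I\preceq\Omega(z)\preceq CI$. Some restriction on dependence is unavoidable: if $X$ has a dummy for every observation whose $Z_i$ lies in a small ball, then $\sigma_0$ cannot be recovered on that ball.

## 3 Preliminaries on the residuals

### 3.1 The residual seminorm

Let the columns of $Q$ be an orthonormal basis of the range of $M$. Given the design, $y=Q'Y$ has law $N(0,Q'D_vQ)$. Integrating the likelihood over $\beta\in\mathbb R^p$ gives the density of $y$ times a factor free of $\sigma$ (Harville, 1974). The natural distance between two variance functions is therefore $\rho(v-v_0)$, where
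$$\rho(g)^2=\|MD_gM\|_F^2=\sum_{i,k}M_{ik}^2\,g(Z_i)g(Z_k)\le m\|g\|_\infty^2 .$$

Define $\tilde\rho$ in the same way from $\tilde M$. The matrix
$$\Delta_g=MD_gM-\tilde MD_g\tilde M=(M-\tilde M)D_gM+\tilde MD_g(M-\tilde M)$$
has rank at most $2r$. Since $\|M-\tilde M\|_F^2\le r$, every finite family $(g_j)$ satisfies
$$\sum_j\{\rho(g_j)-\tilde\rho(g_j)\}^2\le\sum_j\|\Delta_{g_j}\|_F^2\le4r\Big\|\sum_jg_j^2\Big\|_\infty. \tag{2}$$

### 3.2 Comparison with the $L_2$ norm

**Lemma 3.1** *Assume (D1). For a bounded non-random $g$,*
$$E\tilde\rho(g)^2=\bar\rho(g)^2:=N\|g\|_2^2+(\tilde m-N)\Big(\int g\,dG_0\Big)^2,$$
*and for all $t\ge0$,*
$$P\big(|\rho(g)-\bar\rho(g)|>C(1+t)\|g\|_\infty\big)\le4e^{-t^2}.$$
*For any design, the same tail bound holds for $\sqrt n\,\big|\|g\|_n-\|g\|_2\big|$.*

Thus the residuals are worth $\tilde m$ observations for the average level of the variance, and only $N$ observations for its shape. For dependent designs we have a one-sided comparison that is uniform in $g$.

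**Proposition 3.2** *Assume (D2) and $m\to\infty$. With probability tending to one, simultaneously for all bounded $g$,*
$$\frac m{\sqrt n}\,\|g\|_n\le C\big\{\rho(g)+\sqrt{\log n}\,\|g\|_\infty\big\}.$$

For independent isotropic vectors, related restricted isometry bounds are given by Fengler and Jung (2019). Here the rows of $Q$ are dependent and their law is distorted by an arbitrary $A$.

## 4 Minimax and adaptive posterior contraction results

### 4.1 The minimax rate

**Theorem 4.1** *Assume (D1) and let $G_0$ be uniform. Every estimator $\hat\sigma$ satisfies*
$$\sup_{\beta_0\in\mathbb R^p,\ \sigma_0\in\mathcal H}P\big(\|\hat\sigma-\sigma_0\|_2\ge c\,\epsilon(N)\big)\ge\tfrac14,$$
*and there is an estimator with*
$$\sup_{\beta_0\in\mathbb R^p,\ \sigma_0\in\mathcal H}E\|\hat\sigma-\sigma_0\|_2^2\le C\epsilon(N)^2 .$$

A posterior that contracts at some rate yields an estimator with that rate (Ghosal et al., 2000, Theorem 2.5). Hence no prior contracts uniformly at a rate $o(\epsilon(N))$.

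Both ends of (1) occur. Dummies for $p$ single observations give $N=m$. The incidence matrix of disjoint cycles of length $\ell$, a sparse network of fixed effects, gives $m=n/\ell$ and $N=m^2/n$. Gaussian regressors also lie at the lower end. For them the lower bound survives the restriction of $\beta$ to a box, which [S] imposes.

**Corollary 4.2** *Let $G_0$ be uniform, and let $X$ have i.i.d. $N(0,1)$ entries independent of the $Z_i$.*

*(i) Both bounds of Theorem 4.1 hold with $m^2/n$ in place of $N$. In particular, uniformly consistent estimators exist if and only if $(n-p)/\sqrt n\to\infty$.*

*(ii) If $m^2/n\ge\log n$ and $n$ is large, the lower bound holds with $1/5$ in place of $1/4$ when $\beta_0$ is restricted to $[\underline\beta,\overline\beta]^p$, for any fixed $\underline\beta<\overline\beta$.*

### 4.2 Hierarchical Gaussian spline prior

Let $B_j^K$ be the $(K+q-1)^d$ tensor-product B-splines of order $q$ on the uniform grid of mesh $1/K$. The prior $\Pi_\sigma$ is the law of $\tilde\Psi(\sum_j\theta_jB_j^{\tilde K})$. The $\theta_j$ are i.i.d. $N(0,1)$, and $\tilde K$ is independent of them with
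$$C_1e^{-D_1K^d\log K}\le P(\tilde K=K)\le C_2e^{-D_2K^d\log K}$$
for positive constants. This is the prior of Theorem 4.1 in [S] with $t=1$, the choice that gives the best rate there. Independently, $\beta$ receives one of two priors.

**(A)** Either $\Pi_\beta$ is Lebesgue measure on $\mathbb R^p$, or it is uniform on a box containing $\beta_0$. In the second case the distance $\delta_n$ from $\beta_0$ to the boundary satisfies $\delta_n^{-2}(\log n)\max_j[(X'X)^{-1}]_{jj}\to0$ in probability.

For the Gaussian design with $m\ge\sqrt n$ this maximum is $O_P(1/m)$, so a fixed margin $\delta_n=\delta$ is enough.

**Theorem 4.3** *Assume (D1), (A), $\alpha\le q$ and $N\ge n^\gamma$ for some $\gamma>0$. For any $G_0$ and $\sigma_0\in\mathcal H$,*
$$E\,\Pi\big(\|\sigma-\sigma_0\|_2>C\epsilon(N/\log n)\,\big|\,\text{data}\big)\to0 .$$

The prior uses neither $\alpha$ nor $N$. By (1), the rate of [S] for $\sigma$ is unchanged whenever $\limsup p/n<1$. The posterior remains consistent for every design in (D1) as long as $n-p\ge n^{1/2+\gamma}$.

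### 4.3 Dependent regressors

**Theorem 4.4** *Assume (D2) and $m^2/n\ge n^\gamma$ for some $\gamma>0$. Let $G_0$ be arbitrary.*

*(i) There is an estimator, using neither $A$ nor $G_0$, such that*
$$\sup_{\beta_0\in\mathbb R^p,\ \sigma_0\in\mathcal H}P\big(\|\hat\sigma-\sigma_0\|_2>C\epsilon(m^2/n)\big)\to0 .$$

*(ii) If (A) holds, $\alpha\le q$ and $\sigma_0\in\mathcal H$, the posterior of Section 4.2 satisfies*
$$E\,\Pi\big(\|\sigma-\sigma_0\|_2>C\sqrt{n/m}\;\epsilon(m/\log n)\,\big|\,\text{data}\big)\to0 .$$

The case $A=0$ is covered by Corollary 4.2, so $\epsilon(m^2/n)$ is the minimax rate over the class (D2). When $\limsup p/n<1$, part (ii) gives the rate $(n/\log n)^{-\alpha/(2\alpha+d)}$ of [S].

## 5 Conclusions

For the designs considered here, the rate of [S] for the standard deviation survives any fixed fraction $p/n<1$ of regressors. Beyond that range the cost is exactly $n\mapsto\sum_i\tilde M_{ii}^2$ for independent regressors, and $n\mapsto(n-p)^2/n$ in the worst case over (D2).

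Two questions are left open. Under (D2) with $m=o(n)$, our posterior bound is slower than the minimax rate, and we do not know whether it is sharp. We have also not treated regressors that depend on $Z$ in many directions and have no Gaussian component.

## A Useful lemmas

**Lemma A.1** *Consider centred normal laws whose covariances have spectra in a fixed compact subset of $(0,\infty)$.*

*(i) Under $N(0,\Sigma_0)$, the log likelihood ratio of $\Sigma_0$ to $\Sigma_1$ has mean and variance at most $C\|\Sigma_1-\Sigma_0\|_F^2$.*

*(ii) Two compact convex sets of such covariances at Frobenius distance $\delta$ can be tested with both error probabilities at most $2e^{-c\delta^2}$.*

**Proof.** (i) Let $\mu_i$ be the eigenvalues of $\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}$. They lie in a fixed compact subset of $(0,\infty)$. The mean is $\frac12\sum(\mu_i-1-\log\mu_i)$ and the variance is $\frac12\sum(\mu_i-1)^2$. Both are at most a constant times $\sum(\mu_i-1)^2\lesssim\|\Sigma_1-\Sigma_0\|_F^2$.

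(ii) Let $\Sigma_0,\Sigma_1$ be a closest pair and $B=\Sigma_1-\Sigma_0$, so that $\|B\|_F=\delta$ and $\|B\|\le C$. By convexity, $\operatorname{tr}B\Sigma\le\operatorname{tr}B\Sigma_0$ on the first set and $\operatorname{tr}B\Sigma\ge\operatorname{tr}B\Sigma_0+\delta^2$ on the second. Compare $y'By$ with the midpoint and apply Theorem C.2. ∎

The next lemma is the main step for dependent designs.

**Lemma A.2** *Let $O$ have density proportional to $\exp\operatorname{tr}(B'O)$ with respect to Haar measure on the $n\times n$ orthogonal matrices, where $\|B\|\le\Lambda n$. Let $q_1,\dots,q_k$ be distinct columns of $O$, with $k<n$, and let $P_k$ project onto the orthogonal complement of $q_1,\dots,q_{k-1}$. If the matrix $H$ is a function of $q_1,\dots,q_{k-1}$ with $\|H\|\le1$, then*
$$E\big[e^{-n|Hq_k|^2}\,\big|\,q_1,\dots,q_{k-1}\big]\le e^{-c_0\|HP_k\|_F^2},$$
*where $c_0\in(0,1)$ depends only on $\Lambda$.*

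**Proof.** Condition on $q_1,\dots,q_{k-1}$. Let $u_1,\dots,u_\nu$ be an orthonormal eigenbasis of $P_kH'HP_k$ on the range of $P_k$, with eigenvalues $1\ge\kappa_1\ge\dots\ge\kappa_\nu\ge0$. Introduce spherical coordinates
$$u_j'q_k=R_j\sin\vartheta_j,\qquad R_j^2=\sum_{l\ge j}(u_l'q_k)^2,\qquad|\vartheta_j|\le\pi/2 .$$
Put $a=1/\{4\pi^2(\Lambda+1)\}$ and $I_j=1\{\sin^2\vartheta_j\ge a/n\}$. We first show that
$$P(I_j=1\mid\vartheta_1,\dots,\vartheta_{j-1})\ge\tfrac12. \tag{3}$$

For $j=\nu$ we have $\sin^2\vartheta_\nu=1$. Let $j<\nu$. The component of $q_k$ in $E_j=\operatorname{span}(u_j,\dots,u_\nu)$ is $R_j(u_j\sin\vartheta_j+w\cos\vartheta_j)$ for a unit vector $w\in E_{j+1}$. Write $O=U(\vartheta_j)O_0$, where $U(\vartheta)$ rotates $w$ towards $u_j$ by the angle $\vartheta$ and fixes the complement of their plane. The matrix $O_0$ determines $w$ and all the conditioning variables.

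Under Haar measure, the conditional law of $O$ is invariant under orthogonal maps of $E_j$ acting on the left. Hence $\vartheta_j$ is independent of $O_0$, with density proportional to $\cos^{\nu-j-1}\vartheta$. Under the law in the lemma, its density given $O_0$ is therefore
$$f(\vartheta)\propto\cos^{\nu-j-1}\vartheta\;\exp\operatorname{tr}\{B'U(\vartheta)O_0\}.$$

The second derivative of $U(\vartheta)$ has rank two and norm one. So $(\log f)''\ge-2\lambda$ on $[-\pi/4,\pi/4]$, where $\lambda=(\Lambda+1)n$. With $\delta=1/(2\sqrt\lambda)$ we get
$$f(\vartheta+\delta)+f(\vartheta-\delta)\ge2e^{-\lambda\delta^2}f(\vartheta)\ge f(\vartheta),\qquad|\vartheta|\le\delta/2 .$$
Integrating over $|\vartheta|\le\delta/2$ gives $P(|\vartheta_j|\ge\delta/2\mid O_0)\ge1/2$. Since $\sin^2(\delta/2)\ge\delta^2/\pi^2=a/n$, this proves (3).

Let $j_*$ be the last index with $R_j^2\ge1/2$. Then
$$n|Hq_k|^2=n\sum_j\kappa_jR_j^2\sin^2\vartheta_j\ge\frac a2\sum_{j\le j_*}\kappa_jI_j .$$
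The first $j_*$ coordinates carry at least half of $|q_k|^2$, so also
$$n|Hq_k|^2\ge\frac{n\kappa_{j_*}}2\ge\frac12\sum_{j>j_*}\kappa_j .$$
Averaging the two bounds gives $n|Hq_k|^2\ge(a/4)\sum_j\kappa_jI_j$. By (3), the expectation in the lemma is at most
$$\prod_j\frac{1+e^{-a\kappa_j/4}}2\le\exp\Big(-\frac a{16}\sum_j\kappa_j\Big).$$
Finally, $\sum_j\kappa_j=\|HP_k\|_F^2$. ∎

The last lemma applies the testing argument of Ghosal and van der Vaart (2007) to the residuals.

**Lemma A.3** *Assume (A). Let $k_n$ be non-random with $n^{\gamma'}\le k_n\lesssim n$ for some $\gamma'>0$. Suppose that, with probability tending to one,*
$$\Pi_\sigma\{\rho(v-v_0)^2\le k_n\}\ge e^{-k_n}. \tag{4}$$
*Then there are non-random sets $\mathcal S_n$ of variance functions, each with a supremum-norm $1/n$-net of cardinality at most $e^{Ck_n}$, such that*
$$E\,\Pi\big(v\in\mathcal S_n,\ \rho(v-v_0)^2\le Ck_n\,\big|\,\text{data}\big)\to1 .$$

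**Proof.** Condition on a design satisfying (4). Let $\mathcal L_v$ be the likelihood ratio of $v$ to $v_0$ based on $y$. The posterior of $v$ is proportional to $\pi_v\mathcal L_v\,d\Pi_\sigma$. Here $\pi_v=1$ for Lebesgue measure. For the uniform prior, $\pi_v$ is the probability of the box under the flat-prior posterior of $\beta$ given $v$.

For fixed $v$, that posterior is normal with covariance $(X'D_v^{-1}X)^{-1}$, centred at the weighted least squares estimator. Averaged over the errors, a draw from it is normal with mean $\beta_0$ and covariance at most $C(X'X)^{-1}$. A union bound over the coordinates and (A) give $E(1-\pi_v)\to0$ uniformly in $v$, on designs of probability tending to one.

By Lemma A.1(i) and Chebyshev's inequality, each $v$ in the set in (4) satisfies $\mathcal L_v\ge e^{-Ck_n}$ with probability at least $1-C/k_n$. By Fubini's theorem and Markov's inequality, with probability tending to one this bound and $\pi_v\ge1/2$ both hold on half of the prior mass of that set. Thus, for a constant $c_1$,
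$$P\Big(\int\pi_v\mathcal L_v\,d\Pi_\sigma\ge e^{-c_1k_n}\Big)\to1. \tag{5}$$

Let $\mathcal S_n$ correspond to $\tilde K\le\bar K=\lceil(c_2k_n/\log n)^{1/d}\rceil$ and $\max_j|\theta_j|\le n$. Since $\log\bar K\gtrsim\log n$, a large $c_2$ gives $\Pi_\sigma(\mathcal S_n^c)\le e^{-(c_1+1)k_n}$ for large $n$. B-splines form a partition of unity and $\tilde\Psi^2$ is Lipschitz. So $\mathcal S_n$ has a $1/n$-net of cardinality at most $\bar K(Cn^2)^{(\bar K+q)^d}\le e^{Ck_n}$.

For each net point $v_l$, consider the matrices $Q'\operatorname{diag}(x)Q$ with $x\in[\underline\sigma^2,\overline\sigma^2]^n$ and $\max_i|x_i-v_l(Z_i)|\le1/n$. They form a compact convex set of diameter at most $2$. If this set contains a point farther than $c_3\sqrt{k_n}$ from $Q'D_{v_0}Q$, test it against $Q'D_{v_0}Q$ by Lemma A.1(ii). Let $\chi$ be the maximum of these tests.

For large $c_3$ we have $E\chi\to0$, and $E(1-\chi)\mathcal L_v\le e^{-(c_1+1)k_n}$ for all $v\in\mathcal S_n$ with $\rho(v-v_0)>c_3\sqrt{k_n}$. Outside $\mathcal S_n$ use $E\mathcal L_v=1$. Since $\pi_v\le1$, integrating over the prior and using (5) proves the claim. ∎

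## B Proofs of the main results

### B.1 Proof of Lemma 3.1

The weights $\tilde M_{ik}^2$ sum to $\tilde m$, and the diagonal ones sum to $N$. Independence of the $Z_i$ gives the formula for $E\tilde\rho(g)^2$.

The map $x\mapsto\|\tilde M\operatorname{diag}(x)\tilde M\|_F$ is a seminorm bounded by $|x|$, so it is convex and $1$-Lipschitz. By Theorem C.1, $\tilde\rho(g)$ has Gaussian tails of scale $C\|g\|_\infty$ about its median. The median is then within $C\|g\|_\infty$ of $\bar\rho(g)$, and (2) transfers the bound to $\rho(g)$. The last assertion follows in the same way from the map $x\mapsto|x|$. ∎

### B.2 Proof of Proposition 3.2

By (2), and since $|m-\tilde m|\le r$, it suffices to treat $\tilde\rho$ and $\tilde m$. Condition on the $Z_i$ and on $A$, with $\|A\|\le L\sqrt n$.

Let $\tilde X=A+G$ and $V=(\tilde X'\tilde X)^{1/2}$. Complete $\tilde XV^{-1}$ to an orthogonal matrix $O$ by a uniformly random orthonormal basis $q_1,\dots,q_{\tilde m}$ of the range of $\tilde M$. When $A=0$, the matrix $O$ is Haar distributed and independent of $V$. For general $A$ the likelihood ratio against this case is proportional to $\exp\operatorname{tr}(A'\tilde X)$. So, given $V$, the matrix $O$ has the law in Lemma A.2 with $B=(AV,\,0)$. With probability tending to one $\|V\|\le(L+3)\sqrt n$. We condition on such a $V$ and take $\Lambda=L(L+3)$.

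Fix $x\in[-1,1]^n$ and let $D=\operatorname{diag}(x)$. With $Q_k=(q_1,\dots,q_k)$, define the increasing sequences
$$T_k=\|DQ_k\|_F^2,\qquad F_k=\|Q_k'DQ_k\|_F^2 .$$
Write $F=F_{\tilde m}=\|\tilde MD\tilde M\|_F^2$ and $l=\lfloor\tilde m/2\rfloor$.

For $k\le l$, apply Lemma A.2 with $H=D$. Here $|Hq_k|^2=T_k-T_{k-1}$ and $\|HP_k\|_F^2=|x|^2-T_{k-1}$. Iterating the conditional expectations, and using $T_{k-1}\le T_l$ and $c_0l\le n$, we obtain
$$E\exp\{c_0l|x|^2-2nT_l\}\le1. \tag{6}$$

For $l<k\le\tilde m$, apply it with $H=Q_{k-1}'D$. Now $|Hq_k|^2\le F_k-F_{k-1}$ and $\|HP_k\|_F^2=T_{k-1}-F_{k-1}\ge T_l-F$. In the same way,
$$E\exp\{c_0lT_l-2nF\}\le1. \tag{7}$$

Put $\tau=c_0l/(4n)\le1$. Markov's inequality applied to (6) and (7) gives
$$P(T_l\le\tau|x|^2)\le e^{-2n\tau|x|^2},\qquad P(T_l>\tau|x|^2,\ F\le\tau^2|x|^2)\le e^{-2n\tau^2|x|^2}.$$
Hence $P(F\le\tau^2|x|^2)\le2\exp(-2n\tau^2|x|^2)$.

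The grid of mesh $1/n$ in $[-1,1]^n$ has $(2n+1)^n$ points. A union bound shows that, with probability tending to one, $F>\tau^2|x|^2$ at every grid point with $\tau^2|x|^2\ge\log n$. On this event $\tau|x|\le\sqrt F+\sqrt{\log n}$ on the whole grid. Both $\tau|x|$ and $\sqrt F$ are $1$-Lipschitz in $x$, so the inequality extends to the cube with $2$ added on the right. Take $x_i=g(Z_i)/\|g\|_\infty$ and note that $\tau\asymp m/n$. ∎

### B.3 Proof of Theorem 4.1

Let $K=\lceil(N\vee1)^{1/(2\alpha+d)}\rceil$ and divide the cube into $K^d$ equal cells.

*Lower bound.* Fix a smooth nonzero $\varphi$ supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Let $g_j$ be $a\varphi$ rescaled to cell $j$, where $a=\eta K^{-\alpha}$. For a small constant $\eta$, all the functions
$$v_\omega=v_*+\sum_j\omega_jg_j,\qquad\omega\in\{-1,1\}^{K^d},$$
are squares of members of $\mathcal H$.

Draw $\beta\sim N(0,b^2I)$, and let $P_\omega$ be the resulting law of the data. Given the design, $Y$ is normal with covariance $D_{v_\omega}+b^2XX'$. Put $S_b=(I+b^2XX')^{-1}$. The covariance of $S_b^{1/2}Y$ has spectrum in $[\underline\sigma^2\wedge1,\overline\sigma^2\vee1]$. By Lemma A.1(i), changing the sign of $\omega_j$ gives a Kullback–Leibler divergence of at most
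$$\kappa_j=C\,E\|S_b^{1/2}D_{g_j}S_b^{1/2}\|_F^2=C\,E\sum_{i,k}(S_b)_{ik}^2\,g_j(Z_i)g_j(Z_k). \tag{8}$$

As $b\to\infty$ we have $S_b\to M$, and $\kappa_j\to CE\rho(g_j)^2$ by dominated convergence. Each $g_j$ has mean zero, so Lemma 3.1 and (2) give $\sum_jE\rho(g_j)^2\le2Na^2+8ra^2$. For large $b$, therefore,
$$K^{-d}\sum_j\kappa_j\lesssim(N\vee1)\eta^2K^{-2\alpha-d}\le\eta^2 .$$
Choose $\eta$ so that this average is at most $1/32$. By Theorem C.3, under uniform $\omega$ any estimator of $\omega$ gets an expected fraction at least $7/16$ of the signs wrong. It thus gets at least a quarter of them wrong with probability at least $1/4$.

Given $\hat\sigma$, which we may truncate to $[\underline\sigma,\overline\sigma]$, let $\hat\omega_j$ be the sign of $\int(\hat\sigma^2-v_*)g_j$. Each wrong sign contributes at least $\|g_j\|_2^2=a^2K^{-d}\|\varphi\|_2^2$ to $\|\hat\sigma^2-v_\omega\|_2^2$. Since $a\asymp\epsilon(N)$ and a supremum dominates an average, the lower bound follows.

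*Upper bound.* We may assume $N\ge1$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_J$ be an orthonormal basis of the functions that are polynomials of degree less than $\alpha$ on each cell. Then $J\lesssim K^d$ and $\|\sum_j\varphi_j^2\|_\infty\lesssim K^d$. With residuals $e=MY$, define
$$\hat v=\frac{|e|^2}{\tilde m}+\frac1N\sum_{j=1}^J\Big\{\sum_i\varphi_j(Z_i)e_i^2\Big\}\varphi_j .$$
Let $\hat\sigma^2$ be $\hat v$ truncated to $[\underline\sigma^2,\overline\sigma^2]$.

Write $\varepsilon=Y-X\beta_0$. The sum in braces equals $W_j+\varepsilon'\Delta_{\varphi_j}\varepsilon$, where $W_j=\varepsilon'\tilde MD_{\varphi_j}\tilde M\varepsilon$. For $j=0$ the same expression equals $|e|^2$. As $\Delta_{\varphi_j}$ has bounded rank, (2) gives
$$\sum_{j=0}^JE(\varepsilon'\Delta_{\varphi_j}\varepsilon)^2\lesssim E\sum_{j=0}^J\|\Delta_{\varphi_j}\|_F^2\lesssim K^d .$$

Let $j\ge1$ and $\bar v=\int v_0$. The variance of $W_j$ given the design is at most $C\tilde\rho(\varphi_j)^2$, which has expectation $CN$. Its conditional mean is
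$$\sum_i\tilde M_{ii}^2(\varphi_jv_0)(Z_i)+\bar v\sum_i(\tilde M_{ii}-\tilde M_{ii}^2)\varphi_j(Z_i)+\sum_{i\ne k}\tilde M_{ik}^2\varphi_j(Z_i)\{v_0(Z_k)-\bar v\}.$$
The first two sums have variance at most $CN$. In the third, terms with different unordered pairs $\{i,k\}$ are uncorrelated. Its variance is thus at most a constant times
$$\sum_{i,k}\tilde M_{ik}^4\le\sum_i\Big(\sum_k\tilde M_{ik}^2\Big)^2=N .$$

So $EW_j=N\int\varphi_jv_0$ and $\operatorname{Var}W_j\lesssim N$. Similarly, $EW_0=\tilde m\bar v$ and $\operatorname{Var}W_0\lesssim\tilde m$, where $\tilde m\ge N$. Adding the squared approximation error, we obtain
$$E\|\hat v-v_0\|_2^2\lesssim K^d/N+K^{-2\alpha}\lesssim\epsilon(N)^2 .\qquad∎$$

### B.4 Proof of Corollary 4.2

For the upper bound, condition on $X$ and use (1).

For the lower bounds, repeat the proof above with $m^2/n$ in place of $N$. By independence and $\int g_j=0$, (8) equals $C\|g_j\|_2^2\,E\sum_i(S_b)_{ii}^2$. The law of $S_b$ is invariant under orthogonal conjugation. For $u$ uniform on the sphere and $S\succeq0$, we have $E(u'Su)^2\le3(\operatorname{tr}S)^2/n^2$. Hence
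$$E\sum_i(S_b)_{ii}^2\le3E(\operatorname{tr}S_b)^2/n .$$
The right side tends to $3m^2/n$ as $b\to\infty$, which proves (i).

For (ii), centre the prior at the centre of the box and take $b=(\overline\beta-\underline\beta)/(4\sqrt{\log n})$. It leaves the box with probability at most $2/n$. We have $\operatorname{tr}S_b\le m+b^{-2}\operatorname{tr}(X'X)^{-1}$, and each diagonal entry of $(X'X)^{-1}$ is distributed as $1/\chi^2_{m+1}$. So
$$E(\operatorname{tr}S_b)^2\lesssim m^2+(n\log n/m)^2\lesssim m^2 .$$
The error probability over the box is therefore at least $1/4-2/n$. ∎

### B.5 Proof of Theorem 4.3

Let $K=\lceil(N/\log n)^{1/(2\alpha+d)}\rceil$ and $k_n=C'K^d\log n$ for a large constant $C'$. By Theorem C.4 there is a spline $s$ with bounded coefficients such that $\|s-\tilde\Psi^{-1}(\sigma_0)\|_\infty\le\delta=CK^{-\alpha}$.

By Lemma 3.1 an error in the average level would be weighted by $\tilde m$, so we remove it. The intermediate value theorem gives $u\in[-\delta,\delta]$ such that $g_*=\tilde\Psi(s+u)^2-v_0$ has $G_0$-mean zero. Then
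$$\bar\rho(g_*)^2\lesssim NK^{-2\alpha}\le K^d\log n .$$
By Lemma 3.1, $\rho(g_*)^2\le k_n/4$ with probability tending to one.

Moving each coefficient of $s+u$ by at most $1/n$ changes $\rho$ by $O(n^{-1/2})$. The prior gives these coefficients, together with $\tilde K=K$, a mass of at least $\exp(-CK^d\log n)$. So (4) holds for large $C'$, and Lemma A.3 applies.

Now apply Lemma 3.1 to $v_l-v_0$ for every point $v_l$ of the net of $\mathcal S_n$, with $t$ a large multiple of $\sqrt{k_n}$. Since $\bar\rho(g)\ge\sqrt N\|g\|_2$, with probability tending to one
$$\sqrt N\,\|v-v_0\|_2\le\rho(v-v_0)+C\sqrt{k_n}\qquad\text{for all }v\in\mathcal S_n .$$
The posterior thus concentrates on $\|v-v_0\|_2\lesssim\sqrt{k_n/N}\asymp\epsilon(N/\log n)$. ∎

### B.6 Proof of Theorem 4.4

Write $N_*=m^2/n$.

(i) We select by pairwise tests, following Le Cam (1973) and Birgé (1983). Put $\epsilon=\epsilon(N_*)$, so that $N_*\epsilon^2$ is at least a positive power of $n$. Let $\mathcal V$ consist of the functions with values in $[\underline\sigma^2,\overline\sigma^2]$ in a closed Hölder ball that contains the squares of $\mathcal H$. By Theorem C.4, $\mathcal V$ has a supremum-norm $\epsilon$-net $\{v_j\}$ of cardinality at most $\exp(CN_*\epsilon^2)$. The cells $\mathcal V_j=\{v\in\mathcal V:\|v-v_j\|_\infty\le\epsilon\}$ are compact and convex.

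Call $j$ and $l$ distant if $\|v_j-v_l\|_n\ge C'\epsilon$, where $C'\ge4$. On the event of Proposition 3.2, for large $n$, distant cells are at $\rho$-distance at least $cC'\sqrt{N_*}\,\epsilon$. For each distant pair, run the test of Lemma A.1(ii) on $y$. Let $\hat\jmath$ be an index that wins all its tests, or any index if there is none, and put $\hat\sigma^2=v_{\hat\jmath}$.

Let $v_0\in\mathcal V_{j_0}$. For large $C'$, a union bound shows that $j_0$ wins all its tests with probability tending to one. In that case $\hat\jmath$ is not distant from $j_0$. By the last part of Lemma 3.1 and a union bound, with probability tending to one all pairs satisfy
$$\|v_j-v_l\|_2\le\|v_j-v_l\|_n+C\sqrt{N_*/n}\;\epsilon .$$
Since $N_*\le n$, we conclude that $\|v_{\hat\jmath}-v_0\|_2\lesssim\epsilon$.

(ii) Take $K=\lceil(m/\log n)^{1/(2\alpha+d)}\rceil$ and $k_n=C'K^d\log n$. The prior mass argument of Section B.5 gives (4), now from the bound $\rho(g_*)^2\le m\|g_*\|_\infty^2\lesssim mK^{-2\alpha}$. By Lemma A.3 and Proposition 3.2, the posterior concentrates on those $v\in\mathcal S_n$ with $N_*\|v-v_0\|_n^2\lesssim k_n$.

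The last part of Lemma 3.1, applied on the net, gives $\|v-v_0\|_2\le\|v-v_0\|_n+C\sqrt{k_n/n}$ on $\mathcal S_n$ with probability tending to one. The resulting rate is $\sqrt{k_n/N_*}\asymp\sqrt{n/m}\,\epsilon(m/\log n)$. ∎

## C Auxiliary theorems

**Theorem C.1** (Talagrand, 1996) *Let $x$ have independent coordinates in $[-1,1]$, and let $f$ be convex and $1$-Lipschitz. Then $P(|f(x)-\operatorname{med}f(x)|\ge t)\le4e^{-t^2/16}$.*

**Theorem C.2** (Hanson–Wright; Rudelson and Vershynin, 2013) *If $y\sim N(0,\Sigma)$ with $\|\Sigma\|\le C$, then*
$$P(|y'By-\operatorname{tr}B\Sigma|\ge t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.$$

**Theorem C.3** (Assouad's lemma with Pinsker's inequality; Tsybakov, 2009, Chapter 2) *Let $\omega$ be uniform on $\{-1,1\}^J$. Suppose that the Kullback–Leibler divergence between $P_\omega$ and $P_{\omega'}$ is at most $\kappa_j$ whenever $\omega$ and $\omega'$ differ only in coordinate $j$. Then any estimator has an expected fraction of wrong signs of at least $\frac12\{1-(\sum_j\kappa_j/(2J))^{1/2}\}$.*

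**Theorem C.4** (Schumaker, 2007; van der Vaart and Wellner, 1996, Theorem 2.7.1) *Fix a ball of $C^\alpha([0,1]^d)$. If $\alpha\le q$, each of its members is within $CK^{-\alpha}$ in supremum norm of a spline $\sum_j\theta_jB_j^K$ with $\max_j|\theta_j|\le C$. For any $\alpha>0$, the ball has supremum-norm $\epsilon$-entropy at most $C\epsilon^{-d/\alpha}$.*

## References

[S] The source paper, on adaptive Bayesian semiparametric analysis of linear regression with conditional heteroskedasticity under spline priors.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.

de Jonge, R. and van Zanten, J. H. (2012). Adaptive estimation of multivariate functions using conditionally Gaussian tensor-product spline priors. *Electron. J. Stat.* 6.

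Dobriban, E. and Su, W. J. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Fengler, A. and Jung, P. (2019). On the restricted isometry property of centered self Khatri–Rao products. arXiv preprint.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* 64.

Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* 61.

Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electron. J. Stat.* 15.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *J. Amer. Statist. Assoc.* 117.

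Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kolar, M. and Sharpnack, J. (2012). Variance function estimation in high-dimensions. arXiv:1205.4770.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* 65.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory.* Cambridge University Press.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Talagrand, M. (1996). A new look at independence. *Ann. Probab.* 24.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

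van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Verbyla, A. P. (1993). Modelling variance heterogeneity: residual maximum likelihood and diagnostics. *J. Roy. Statist. Soc. B* 55.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.
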